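\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{When Do Active Filters Improve Causal Coherent Equalization
of Passive Linear Quantum Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare active and passive linear coherent equalizers of a passive quantum
channel when both must be causal and stable. The cost is the peak largest
eigenvalue of the error spectrum, and the message modes have equal
intensities. For a thermal environment whose modes also have equal
intensities, we give a necessary and sufficient condition for a passive
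filter to be optimal, and we construct an optimal passive filter. This covers
dynamic channels of any dimensions and arbitrary squeezing of the message. We
then allow unequal environment intensities, for thermal messages and square,
stably invertible channels. The known pointwise condition for optimality of
passive filters is shown to be insufficient here. It does guarantee a causal
passive filter whose cost is within $1/2$ of the pointwise lower bound, and
this constant is sharp. For scalar channels in this class, active filters are
strictly better exactly when the optimal passive cost exceeds that bound.
\end{abstract}

\section{Introduction}

A coherent equalizer is a quantum system which estimates the input field of a
channel from its output field. It must preserve commutation relations, so it
adds noise both when it attenuates and when it amplifies~\cite{Caves}. It is
therefore not obvious when amplifiers and squeezers improve on passive
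components.

Ugrinovskii and James~\cite{UJ19} studied this question for a scalar message
and a scalar environment. Their Theorem~1 gives sufficient conditions under
which, for a thermal message, a passive filter is optimal. That filter may be
noncausal, and causality is left there as an open problem. Their Theorem~2
shows that an optimal filter must be active when the message is squeezed and
the channel is static, with transmissivity strictly between $0$ and $1$.
Later papers construct causal near-optimal \emph{passive} equalizers for
thermal fields, using $J$-spectral factorization~\cite{UJ22}, robust
control~\cite{UJ23} and a two-disk formulation~\cite{UX}. They allow general
intensity matrices, but do not compare the passive optimum with the active
one. Equalizers with an LQG cost are designed in~\cite{TVP}.

We make the comparison among causal filters, for message modes of equal
intensity. Theorem~\ref{T1} assumes that the environment modes also have
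equal intensities, as is automatic in the theorems of~\cite{UJ19}. It
replaces both of those theorems by one necessary and sufficient condition,
valid for dynamic, multimode and nonsquare channels. The condition involves
only the lowest spectral points of two operators on a Hardy space.
Theorems~\ref{T2} and~\ref{T3} allow unequal environment intensities, for a
thermal message and a stably invertible channel (square and scalar,
respectively). They show that causality alone can make amplification useful,
bound this effect, and characterize it in the scalar case.

The passive part of Theorem~\ref{T1} has a classical precedent. Hassibi,
Erdogan and Kailath~\cite{HEK} showed that scaled zero forcing is
$H_\infty$-optimal for square minimum phase channels, and that causal
equalization is useless for square nonminimum phase channels. Optimal causal
zero forcing is studied in~\cite{WBP}. Our proofs also use Leech's
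factorization theorem, and the flatness principle of $H_\infty$
optimization~\cite{HH}.

Section~\ref{S2} describes the channel, and Section~\ref{S3} the filters and
the cost. The results are stated and proved in Section~\ref{S4}.
Section~\ref{S5} lists the cases which remain open.

\paragraph{Notation.}
The symbol $^*$ denotes the adjoint of an operator or the conjugate of a
number, $^\#$ applies $^*$ entrywise, and $^\dagger$ is $^\#$ followed by
transposition. For transfer functions, $X^\#(s)=X(s^*)^\#$. We write
$\re X=(X+X^\dagger)/2$, $a_+=\max(a,0)$, $J=\diag(I,-I)$ and
$\Delta(X,Y)=\left[\begin{smallmatrix}X&Y\\Y^\#&X^\#\end{smallmatrix}\right]$.
The set of proper stable rational matrices with complex coefficients is
$RH_\infty$. The frequency axis and the closed right half-plane include
$\infty$. Relations involving $^\dagger$ or absolute values of transfer
functions are understood at $s=i\omega$, for all $\omega$.

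\section{A linear model of a passive quantum channel}\label{S2}

An $n$-mode message $b$ and an environment $w$ produce the $m$-mode received
field
\[
 y=Gb+G_ww,\qquad G,G_w\in RH_\infty,\qquad GG^\dagger+G_wG_w^\dagger=I .
\]
Here $G,G_w$ are the blocks $G_{11},G_{12}$ of~\cite{UJ19}. The fields $b,w$
are uncorrelated zero mean Gaussian white noises. The intensity matrices of
$\col(b,b^\#)$ and $\col(w,w^\#)$ are
\[
 \begin{bmatrix}NI&\Pi\\ \Pi^\dagger&\sigma_b^2I\end{bmatrix}\ge0,\qquad
 \begin{bmatrix}I+\Sigma_w^T&0\\0&\Sigma_w\end{bmatrix}\ge0,\qquad
 N=1+\sigma_b^2,\quad \Pi=\Pi^T .
\]
In particular $\|\Pi\|^2\le N\sigma_b^2$. The message is \emph{thermal} if
$\Pi=0$ and \emph{squeezed} otherwise. Let
\[
 \Psi=\sigma_b^2GG^\dagger+G_w\Sigma_w^TG_w^\dagger .
\]
The environment is \emph{uniform} if $\Sigma_w=\sigma_w^2I$. In that case
\begin{equation}\label{uniform}
 \Psi=\sigma_w^2I+(\sigma_b^2-\sigma_w^2)GG^\dagger .
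\end{equation}

Let $H_2$ denote the Hardy spaces of row vectors on the right half-plane,
with $\|\xi\|^2=\frac1{2\pi}\int\xi\xi^\dagger d\omega$. For
$X\in RH_\infty$, let $R_X$ be the operator $\xi\mapsto\xi X$ between these
spaces. We use the rational version of Leech's theorem, transposed and moved
from the disk to the half-plane.

\begin{lemma}[\cite{tH,FHK}]\label{leech}
Let $X,Y\in RH_\infty$ have the same number of columns. There is
$L\in RH_\infty$ with $LX=Y$ and $\|L\|_\infty\le1$ if and only if
$R_XR_X^*\ge R_YR_Y^*$.
\end{lemma}

Define $\eta(X)=\min\operatorname{spec}(R_XR_X^*)$. By Lemma~\ref{leech},
this is the largest $c^2$ such that $LX=cI$ for a contractive
$L\in RH_\infty$. Thus $\eta(X)>0$ exactly when $X$ has a left inverse in
$RH_\infty$, that is, when $X$ has full column rank throughout the closed
right half-plane. If such an $X$ is square, then
$\eta(X)=\|X^{-1}\|_\infty^{-2}$. The two numbers we need are
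\[
 \eta=\eta(G)\in[0,1],\qquad
 \tilde\eta=\eta\big(\col(G,\,G^\#\Pi^\dagger)\big)\ge\eta .
\]

The number $\eta$ is a causal transmissivity, and is not determined by the
channel gain on the axis. For example, let
$G=\col(\alpha,\beta\frac{s-1}{s+1})$ with $\alpha,\beta>0$. Then
$G^\dagger G=\alpha^2+\beta^2$. Evaluating $LG=c$ at $s=1$ gives
$|c|\le\alpha$, so $\eta=\alpha^2$.

\section{Causal active and passive equalization}\label{S3}

A \emph{filter} is a square matrix $\Xi=\Delta(\Xi_-,\Xi_+)\in RH_\infty$
with $\Xi J\Xi^\dagger=J$. It is driven by $y$, a vacuum field $z$ of any
finite dimension, and their adjoints. As in~\cite{UJ19}, constant amplifiers
and squeezers are allowed. A cascade of filters is a filter. The first $n$
outputs form the estimate
\[
 \hat b=Hy+Ty^\#+H_zz+T_zz^\#,
\]
and the leading block of $\Xi J\Xi^\dagger=J$ reads
\begin{equation}\label{ccr}
 HH^\dagger+H_zH_z^\dagger-TT^\dagger-T_zT_z^\dagger=I .
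\end{equation}
A filter is \emph{passive} if $\Xi_+=0$. Then $T=0$, $T_z=0$ and
$\|H\|_\infty\le1$.

Let $P$ be the Fourier transform of $\langle e(t)e(0)^\dagger\rangle$, where
$e=\hat b-b$. The cost is
\[
 \mathcal J(\Xi)=\sup_\omega\lambda_{\max}(P(i\omega)).
\]
This is the cost in~\cite{UJ22,UX}, and for $n=1$ it is the cost
in~\cite{UJ19}. Denote its infima over all filters, over filters with $T=0$,
and over passive filters by
\[
 \gamma_a\le\gamma_0\le\gamma_p .
\]

For $0\le\theta\le1$ define
\begin{align*}
 Q_\theta&=H(\Psi+\theta I)H^\dagger+T(\Psi^\#+(1-\theta)I)T^\dagger
   +2\re\big[HG(TG^\#\Pi^\dagger)^\dagger\big],\\
 P_\theta&=Q_\theta-2\re\big[NHG+TG^\#\Pi^\dagger\big]+(N+1-\theta)I .
\end{align*}
The error is
$e=(HG-I)b+TG^\#b^\#+HG_ww+TG_w^\#w^\#+H_zz+T_zz^\#$. Expanding its spectrum
gives the first of the following identities, and \eqref{ccr} gives the
second:
\begin{equation}\label{P}
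 P=P_1+H_zH_z^\dagger=P_0+T_zT_z^\dagger .
\end{equation}
Since $P_\theta$ is affine in $\theta$, we have $P\ge P_\theta$ for all
$\theta\in[0,1]$.

Also $Q_\theta\ge0$ for arbitrary matrices $H,T$. Indeed,
$\Psi+\theta I\ge(\sigma_b^2+\theta)GG^\dagger$, the analogous bound holds for
$\Psi^\#+(1-\theta)I$, and
$(\sigma_b^2+\theta)(\sigma_b^2+1-\theta)\ge N\sigma_b^2\ge\|\Pi\|^2$.

Passive filters will be obtained by the classical lossless embedding; compare
\cite[Theorem~1]{UJ22}.

\begin{lemma}\label{embed}
Every $L\in RH_\infty$ with $\|L\|_\infty\le1$ is the leading block of a
square matrix in $RH_\infty$ which is unitary on the axis.
\end{lemma}

\begin{proof}
Pass to discrete time by a bilinear transformation. By the bounded real
lemma, $L$ has a minimal realization whose system matrix $M$ is a
contraction. The unitary matrix
$\left[\begin{smallmatrix}M&(I-MM^\dagger)^{1/2}\\
(I-M^\dagger M)^{1/2}&-M^\dagger\end{smallmatrix}\right]$
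is a system matrix with more inputs and outputs and the same stable state
matrix. Its transfer function has the required properties.
\end{proof}

\section{The main results}\label{S4}

We first treat uniform environments, by comparing the channel with a static
scalar one. We then show what changes when the environment is not uniform.

\subsection{Uniform environments: A necessary and sufficient condition}

Throughout this subsection $\Sigma_w=\sigma_w^2I$. Consider first the static
scalar channel $G=\sqrt\tau$, with $\Pi=\rho\ge0$ and
$\psi=\psi(\tau)=\sigma_b^2\tau+\sigma_w^2(1-\tau)$. For $H=h$ and $T=t$, the
function $P_\theta$ becomes
\[
 p_\theta(h,t;\tau,\rho)=(\psi+\theta)|h|^2+(\psi+1-\theta)|t|^2
 +2\rho\tau\re(ht^*)-2\sqrt\tau\re(Nh+\rho t)+N+1-\theta .
\]
Put $p=\max(p_0,p_1)$. The quadratic parts are nonnegative and have real
coefficients, so replacing $h,t$ by their real parts does not increase $p$.
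The quadratic part of $p_{1/2}$ is positive definite, so $p$ attains its
minimum.

For real $h,t$, the value $p$ is attained by the static filter
\begin{equation}\label{static}
 \hat b=hy+ty^*+(1-h^2+t^2)_+^{1/2}\,z+(h^2-t^2-1)_+^{1/2}\,z^* .
\end{equation}
This row satisfies \eqref{ccr}, so it extends to a symplectic matrix. Its cost
is $p$ by \eqref{P}. For $t=0$ and $|h|\le1$ it is a beam splitter.

For $t=0$ and real $h$ we have $p=\psi h^2-2N\sqrt\tau h+N+\max(1,h^2)$. As
in~\cite[Lemma~2]{UJ19}, the minimizer and the minimum are
\[
 (h(\tau),V(\tau))=
 \begin{cases}
 \big(N\sqrt\tau/\psi,\ N+1-N^2\tau/\psi\big),& N\sqrt\tau\le\psi,\\
 \big(1,\ N+1+\psi-2N\sqrt\tau\big),& \psi<N\sqrt\tau\le1+\psi,\\
 \big(N\sqrt\tau/(1+\psi),\ N-N^2\tau/(1+\psi)\big),& N\sqrt\tau>1+\psi,
 \end{cases}
\]
with $h(0)=0$ and $V(0)=N+1$. Under the constraint $|h|\le1$, the minimizer
is $\min(1,h(\tau))$ and the minimum is
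\[
 V_p(\tau)=V(\tau)+\frac{(N\sqrt\tau-1-\psi)_+^2}{1+\psi}.
\]
Inspection of the three formulas shows that $V$ is continuous and strictly
decreasing, that $V(1)=V_p(1)=0$, and that $\sqrt\tau\,h(\tau)<1$ for
$\tau<1$.

For real $t$,
$p(h(\tau),t;\tau,\rho)\le V(\tau)+(1+\psi)t^2
-2\rho\sqrt\tau(1-\sqrt\tau\,h(\tau))t$. Hence
\begin{equation}\label{gain}
 \min_{h,t}p(h,t;\tau,\rho)\le V(\tau)-\rho^2d(\tau),\qquad
 d(\tau)=\frac{\tau(1-\sqrt\tau\,h(\tau))^2}{1+\psi(\tau)} .
\end{equation}
The function $d$ is continuous and positive on $(0,1)$.

The next two lemmas compare a general channel with the static one.

\begin{lemma}\label{upper}
Let $\Pi=\diag(\rho_j)$ with $\rho_j\ge0$. Suppose
$R_GR_G^*\ge\diag(\tau_j)$, where $\tau_j\in[0,1]$ and the matrix acts by
right multiplication. For any real $h_j,t_j$ there is a filter with
\[
 P\le\diag\big(p(h_j,t_j;\tau_j,\rho_j)\big).
\]
It has $T=0$ if all $t_j=0$, and it is passive if in addition all
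$|h_j|\le1$.
\end{lemma}

\begin{proof}
Lemma~\ref{leech} gives a contractive $L\in RH_\infty$ with
$LG=Y=\diag(\sqrt{\tau_j})$. Realize $L$ as a passive filter by
Lemma~\ref{embed}. The channel followed by this filter is again a passive
channel, whose environment includes the vacuum inputs of the filter. In the
new channel $G$ is replaced by $Y$. By \eqref{uniform}, $\Psi$ is replaced by
\[
 L\Psi L^\dagger=\sigma_w^2LL^\dagger+(\sigma_b^2-\sigma_w^2)Y^2
 \le\diag(\psi(\tau_j)).
\]
Now apply \eqref{static}, with parameters $h_j,t_j$, to the $j$th mode. The
claim follows because \eqref{P} is monotone in $\Psi$ and $\Psi^\#$.
\end{proof}

\begin{lemma}\label{lower}
Let $\Xi$ be a filter.
\begin{enumerate}
\item[(a)] If $T=0$ or $\tilde\eta=\eta$, then
$\mathcal J(\Xi)\ge p(h,0;\eta,0)$ for some $h$ with $|h|\le\|H\|_\infty$.
\item[(b)] If $G^\#=G$ and $\Pi=\rho I$ with $\rho\ge0$, then
$\mathcal J(\Xi)\ge p(h,t;\eta,\rho)$ for some $h,t$.
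\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=R_G$ and $K=R_{G^\#\Pi^\dagger}$, so that
$\tilde\eta=\min\operatorname{spec}(RR^*+KK^*)$. For $x,x'\in H_2$ let
\begin{align*}
 q_\theta(x,x')={}&(\sigma_w^2+\theta)\|x\|^2+(\sigma_w^2+1-\theta)\|x'\|^2\\
 &+(\sigma_b^2-\sigma_w^2)\big(\|Rx\|^2+\|R_{G^\#}x'\|^2\big)
 +2\re\langle Rx,Kx'\rangle .
\end{align*}
This is the integral of $Q_\theta$ with the rows $x,x'$ in place of $H,T$, so
it is nonnegative. Let $\xi\in H_2$ be a unit vector, and put $x=\xi H$ and
$x'=\xi T$. These belong to $H_2$ because $H,T\in RH_\infty$. Integrating
$\xi P\xi^\dagger\ge\xi P_\theta\xi^\dagger$ gives
\begin{equation}\label{test}
 \mathcal J(\Xi)\ge q_\theta(x,x')
 -2\re\big(N\langle x,R^*\xi\rangle+\langle x',K^*\xi\rangle\big)+N+1-\theta .
\end{equation}

Let $\xi$ run through a sequence with $\|R^*\xi\|^2\to\eta$. Since
$RR^*-\eta I\ge0$, this implies $(RR^*-\eta I)\xi\to0$. If
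$\tilde\eta=\eta$, choose the sequence so that
$\|R^*\xi\|^2+\|K^*\xi\|^2\to\eta$; then also $K^*\xi\to0$. The vectors
$x,x'$ stay bounded. In case (a) we therefore have
$\langle x',K^*\xi\rangle\to0$.

If $\eta=0$, both linear terms in \eqref{test} tend to zero; in case (b) use
$K=\rho R$. Taking $\theta=0$ gives $\mathcal J(\Xi)\ge N+1$, which is the
claim with $h=t=0$.

If $\eta>0$, put $u=R^*\xi/\|R^*\xi\|$. Then $Ru=\sqrt\eta\,\xi+o(1)$. Write
$x=hu+x_\perp$ with $x_\perp\perp u$. Then $|h|\le\|H\|_\infty$ and
$Rx_\perp\perp\xi$, so
\[
 \|Rx\|^2=\eta|h|^2+\|Rx_\perp\|^2+o(1).
\]
In case (a), also $\langle Rx,Kx'\rangle=\langle Rx_\perp,Kx'\rangle+o(1)$.
The right side of \eqref{test} thus equals
\[
 p_\theta(h,0;\eta,0)+q_\theta(x_\perp,x')+o(1).
\]
In case (b), $R_{G^\#}=R$ and $K=\rho R$. Write also $x'=tu+x'_\perp$ with
$x'_\perp\perp u$. The right side of \eqref{test} then equals
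\[
 p_\theta(h,t;\eta,\rho)+q_\theta(x_\perp,x'_\perp)+o(1).
\]
In both cases, drop $q_\theta\ge0$ and pass to a subsequence on which the
coefficients $h$, $t$ converge. They do not depend on $\theta$, so we may
maximize over $\theta$.
\end{proof}

\begin{theorem}\label{T1}
Suppose the environment is uniform. For all $m$, $n$ and $\Pi$, the following
hold.
\begin{enumerate}
\item[(i)] $\gamma_p=V_p(\eta)$ and $\gamma_0=V(\eta)$, and both are attained.
\item[(ii)] $\gamma_a=\gamma_0$ if and only if $\tilde\eta=\eta$ or $\eta=1$.
In all cases $\gamma_0-\gamma_a\ge\lambda_{\min}(\Pi\Pi^\dagger)\,d(\eta)$.
\item[(iii)] If $G^\#=G$ and $\Pi=\rho I$ with $\rho\ge0$, then
$\gamma_a=\min_{h,t\in\mathbb R}p(h,t;\eta,\rho)$, and it is attained.
\end{enumerate}
Consequently, a passive filter is optimal among all filters if and only if
\begin{equation}\label{criterion}
 N\sqrt\eta\le1+\psi(\eta)\qquad\text{and}\qquad
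 (\tilde\eta-\eta)(1-\eta)=0 .
\end{equation}
\end{theorem}

\begin{proof}
By Takagi's factorization, $\Pi=U\diag(\rho_j)U^T$ with $U$ unitary and
$\rho_j\ge0$. Replacing $b,\hat b,G$ by $U^\dagger b,U^\dagger\hat b,GU$
preserves the costs, $\eta$ and $\tilde\eta$. So we may assume that
$\Pi=\diag(\rho_j)$.

Lemma~\ref{upper} with all $\tau_j=\eta$ gives the upper bounds in (i) and
(iii), with filters that achieve them. Together with \eqref{gain}, it also
gives the inequality in (ii). Lemma~\ref{lower} gives the lower bounds in (i)
and (iii), and shows that $\gamma_a\ge V(\eta)$ when $\tilde\eta=\eta$. If
$\eta=1$, then $0\le\gamma_a\le\gamma_0=0$.

It remains to prove $\gamma_a<V(\eta)$ when $\delta=\tilde\eta-\eta>0$ and
$\eta<1$. We keep the operators $R,K$ of the preceding proof.

\emph{Case $\eta>0$.} Since $\|G^\#\|_\infty\le1$, we have
$\|K^*\xi\|\le\|\xi\Pi\|$. Therefore
$RR^*\ge\diag(\eta+\delta-\rho_j^2)$. Taking a convex combination with
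$RR^*\ge\eta I$ gives
\[
 RR^*\ge\diag(\tau_j),\qquad \tau_j=\eta+\epsilon(\delta-\rho_j^2).
\]
For small $\epsilon>0$ all $\tau_j$ lie in $(0,1)$. Lemma~\ref{upper} and
\eqref{gain} give
\[
 \gamma_a\le\max_j\big[V(\tau_j)-\rho_j^2d(\tau_j)\big].
\]
A term with $\rho_j=0$ is less than $V(\eta)$ because $\tau_j>\eta$. A term
with $\rho_j>0$ tends to $V(\eta)-\rho_j^2d(\eta)<V(\eta)$ as
$\epsilon\to0$. Hence $\gamma_a<V(\eta)$.

\emph{Case $\eta=0$.} Since $\tilde\eta>0$, there are
$H_0,T_0\in RH_\infty$ with
\[
 NH_0G+T_0G^\#\Pi^\dagger=I .
\]
Use balanced beam splitters to form $y_\pm=(y\pm z_1)/\sqrt2$, and static
amplifiers to form $y_c=\sqrt2\,z_2+y_-^\#$. For small $\epsilon>0$,
Lemma~\ref{embed} gives a passive filter with leading block
$\sqrt2\,\epsilon\,[H_0\ \ T_0]$. Apply it to $\col(y_+,y_c)$. The cascade has
$H=\epsilon H_0$, $T=\epsilon T_0$ and
$T_zT_z^\dagger=\epsilon^2T_0T_0^\dagger$. By \eqref{P},
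\[
 P=(N+1-2\epsilon)I+O(\epsilon^2)
\]
uniformly in $\omega$. Hence $\gamma_a<N+1=V(0)$.

Finally, \eqref{criterion} follows from (i), (ii) and the formula for $V_p$.
\end{proof}

The optimal filters in (i) and (iii) consist of a passive stage $L$ with
$LG=\sqrt\eta\,I$, followed by a static stage. For a square, stably invertible
channel, $L=\sqrt\eta\,G^{-1}$. In the setting of the theorems
of~\cite{UJ19}, the criterion can be read off from $G$.

\begin{corollary}\label{scalar}
Let $b$, $w$ and $y$ be scalar. Then $\eta=0$ if $G$ has a zero in the closed
right half-plane, and $\eta=\min_\omega|G(i\omega)|^2$ otherwise.
\begin{enumerate}
\item[(a)] If $\Pi=0$, then
$\gamma_p-\gamma_a=(N\sqrt\eta-1-\psi(\eta))_+^2/(1+\psi(\eta))$.
\item[(b)] Let $\Pi\ne0$. If $G$ is a constant of modulus one, or if $G$ and
$G^\#$ have a common zero in the closed right half-plane, then
$\gamma_a=\gamma_p$. Otherwise $\gamma_a<\gamma_0\le\gamma_p$.
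\end{enumerate}
\end{corollary}

\begin{proof}
If $\Pi=0$ then $\tilde\eta=\eta$. Let $\Pi\neq0$. Then $\tilde\eta=0$ exactly
when there is a common zero. If $\eta>0$, then $\eta(G^\#)=\eta$, so
$\tilde\eta\ge(1+|\Pi|^2)\eta>\eta$. Lastly, $\eta=1$ means that $G$ and
$G^{-1}$ are both contractive, so $G$ is a constant of modulus one. Apply
Theorem~\ref{T1}.
\end{proof}

Theorem~1 of~\cite{UJ19} assumes $N|G|\le1+\Psi$ at all frequencies. This
makes the gap in (a) zero, so that theorem's conclusion holds among causal
filters, without its rational interpolation hypotheses. Part (b) and
Theorem~\ref{T1}(iii) extend Theorem~2 of~\cite{UJ19} to dynamic channels. For
instance, the cavity $G=(s-k+i\Omega)/(s+k+i\Omega)$, $k>0$, carrying a
squeezed message, benefits from an active filter exactly when $\Omega\ne0$.

\begin{remark}
If filters may have poles in the open right half-plane, then
Theorem~\ref{T1}(i) holds with $\eta=\min_\omega\lambda_{\min}(G^\dagger G)$,
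and $\gamma_a=\gamma_0$ still holds for $\Pi=0$. In Lemma~\ref{lower}, use
$L_2$ in place of $H_2$. In Lemma~\ref{upper}, take
$L=\sqrt\eta\,(G^\dagger G)^{-1}G^\dagger$ on the axis, or $L=0$ if $\eta=0$.
To embed $L$, multiply it by a scalar Blaschke product which makes it stable,
apply Lemma~\ref{embed}, and divide by that product. This recovers the
noncausal comparison of~\cite{UJ19} as well.
\end{remark}

\subsection{Nonuniform environments: A sharp bound for passive filters}

From now on $\Pi=0$, $m=n$, and $\Sigma_w\ge0$ is arbitrary. If $\eta=0$, then
$\gamma_a=\gamma_p=N+1$. Indeed, the case $\eta=0$ of Lemma~\ref{lower} used
only the nonnegativity of the quadratic term, and $\hat b=z$ attains $N+1$.

Assume therefore that $\eta>0$, that is, $G^{-1}\in RH_\infty$. Put
\[
 F=HG,\qquad W=(G^\dagger G)^{-1},\qquad A=G^{-1}\Psi(G^{-1})^\dagger .
\]
Dropping the nonnegative term in $T$ and completing the square gives, for
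$0<\theta\le1$,
\[
 P\ge F(A+\theta W)F^\dagger-2N\re F+(N+1-\theta)I
 \ge(N+1-\theta)I-N^2(A+\theta W)^{-1}.
\]
Thus every filter, causal or not, has cost at least
\begin{equation}\label{Vstar}
 V_*=\sup_{\omega,\ 0<\theta\le1}
 \Big[N+1-\theta-\frac{N^2}{\lambda_{\max}(A+\theta W)}\Big].
\end{equation}
For $n=1$ write
\[
 \ell_\theta(\omega,f)=(A+\theta W)|f|^2-2N\re f+N+1-\theta,\qquad
 \ell=\max(\ell_0,\ell_1).
\]
By the minimax theorem, $V_*=\sup_\omega\min_{f\in\mathbb C}\ell(\omega,f)$.
This is the supremum of the pointwise optimal values of~\cite{UJ19}.

The next lemma uses the familiar cascade of an attenuator and an amplifier.

\begin{lemma}\label{amp}
Let $n=1$. Then
$\gamma_a\le\operatorname{ess\,sup}_\omega\ell(\omega,f(i\omega))$ for every
$f\in H_\infty$.
\end{lemma}

\begin{proof}
Denote the right side by $\gamma$. Suppose first that $f\in RH_\infty$, and
put $H=f/G$. Choose Hurwitz polynomials $u_0,u_1$ of equal degree such that
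$\Theta=u_1/u_0$ satisfies $|\Theta|^2=1+\gamma-\ell_0(\omega,f)\ge1$. Since
$|H|^2=1+\ell_1-\ell_0\le|\Theta|^2$, Lemma~\ref{embed} realizes $H/\Theta$
as a passive filter. Call its output $y'$.

Choose a polynomial $u_2$ with $|u_2|^2=|u_1|^2-|u_0|^2$ on the axis, and
write $\tilde u(s)=u(-s^*)^*$. The system
\[
 \begin{bmatrix}\hat b\\ \hat z^*\end{bmatrix}
 =\frac1{u_0}\begin{bmatrix}u_1&u_2\\ \tilde u_2&\tilde u_1\end{bmatrix}
 \begin{bmatrix}y'\\ z_2^*\end{bmatrix},
\]
with a new vacuum input $z_2$, is proper and stable, and preserves
$\diag(1,-1)$ on the axis. Together with its adjoint equations it is a filter.
The cascade has leading block $H$, $T=0$ and
$T_zT_z^\dagger=|\Theta|^2-1$. So $P=\gamma$ by \eqref{P}.

For general $f$, take its Fej\'er means in the disk variable
$\chi=(1-s)/(1+s)$. They belong to $RH_\infty$. The function $\ell$ is convex
in $f$ and uniformly continuous for bounded $f$. By Jensen's inequality, the
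suprema of $\ell$ along these means are at most $\gamma+o(1)$.
\end{proof}

The matrix form of the pointwise condition of~\cite{UJ19} is
\begin{equation}\label{pointwise}
 N(GG^\dagger)^{1/2}\le I+\Psi\qquad\text{for all }\omega .
\end{equation}

\begin{theorem}\label{T2}
Let $\Pi=0$, $m=n$ and $\eta>0$, and suppose \eqref{pointwise} holds.
\begin{enumerate}
\item[(i)] For a suitable constant $c$, a passive filter with $H=cG^{-1}$ has
cost at most $V_*+\frac12$.
\item[(ii)] For every $\delta>0$ there is an example satisfying these
hypotheses, with $n=1$ and two environment modes, in which
\[
 \gamma_p-V_*>\tfrac12-\delta,\qquad
 \gamma_p-\gamma_a>2\sqrt2-\tfrac52-\delta .
\]
\end{enumerate}
Since $2\sqrt2-\frac52>0.32$, condition \eqref{pointwise} does not imply
$\gamma_a=\gamma_p$.
\end{theorem}

\begin{proof}
(i) Put $x=N\sqrt\eta$ and $\nu=\eta\max_\omega\lambda_{\max}(A)$. For
$0\le h\le1$, the passive filter with $H=h\sqrt\eta\,G^{-1}$ has cost
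$N+1+\nu h^2-2xh$. Letting $\theta\to0$ in \eqref{Vstar} gives
$V_*\ge N+1-x^2/\nu$. If $\nu\ge x$, the choice $h=x/\nu$ attains this bound.

If $\nu<x$, take $h=1$, and let $g=N+1+\nu-2x-V_*$ be the excess cost. Then
\begin{equation}\label{excess}
 g\le(x-\nu)^2/\nu\qquad\text{when }\nu>0 .
\end{equation}
Suppose $x\le1$. Take $\theta=x$ in \eqref{Vstar}, and use $A\ge0$ and
$\max_\omega\lambda_{\max}(W)=1/\eta$. This gives $V_*\ge N+1-2x$, so
$g\le\nu$. Suppose instead that $x>1$. Condition \eqref{pointwise} is
equivalent to $A+W\ge NW^{1/2}$. Taking $\theta=1$ gives $V_*\ge N-x$, so
$g\le1-(x-\nu)$.

In either case, $g>\frac12$ would imply $\nu>\frac12$ and
$0<x-\nu<\frac12$. Then \eqref{excess} would give $g<\frac12$, a
contradiction.

(ii) Fix $N\ge3$, and let $\epsilon=\sigma_b^2/N^2<1/N$ and
$t=t_k(\omega)=1/(1+\omega^{2k})$. Take $\Sigma_w=\diag(4,0)$. By spectral
factorization, choose a stably invertible $G$ and a stable $G_w=[G_1\ \ G_2]$
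with
\[
 |G|^2=\frac1{N^2(1-3t/4)}\le\frac49,\qquad
 |G_1|^2=\frac t{8-6t}\le\frac12,\qquad |G_2|^2=1-|G|^2-|G_1|^2 .
\]
Then $W=N^2(1-3t/4)$ and $A=N^2(\epsilon+t/2)$. Condition \eqref{pointwise}
holds because $\sqrt{1-3t/4}\le1-t/4$. With $\phi=Nf$,
\[
 \ell_\theta=N+1-\theta+D_\theta|\phi|^2-2\re\phi,\qquad
 D_\theta=\epsilon+t/2+\theta(1-3t/4).
\]
Checking $t=0$ and $t=1$ shows that $D_\theta\le\epsilon+1/(2-\theta)$. Hence
$1/D_\theta\ge2-\theta-4\epsilon$. This bound, and Lemma~\ref{amp} with
$\phi=\sqrt2$, give
\[
 V_*\le N-1+4\epsilon,\qquad \gamma_a\le N+2-2\sqrt2+2\epsilon .
\]
It now suffices to prove $\liminf_{k\to\infty}\gamma_p\ge N-\frac12$, since we
may take first $N$ and then $k$ large.

Suppose that, along a subsequence, there are passive filters with cost at
most $N-\frac12-\delta'$, where $0<\delta'<\frac12$. Their functions $\phi_k$
satisfy
\[
 (1-3t_k/4)|\phi_k|^2\le1,\qquad
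 \tfrac12t_k|\phi_k|^2-2\re\phi_k\le-\tfrac32-\delta' .
\]
They are bounded by $2$, so they have a weak-$*$ limit point
$\phi\in H_\infty$. Locally uniformly, $t_k\to1$ on $|\omega|<1$ and
$t_k\to0$ on $|\omega|>1$. The constraints are convex and pass to the limit.
Thus $|\phi|\le1$ a.e.\ on $|\omega|>1$, and $|\phi-2|^2\le1-2\delta'$ a.e.\
on $|\omega|<1$.

It follows that $j(\lambda)=\re\phi(i-i\lambda)-\re\phi(i+i\lambda)$ is
bounded below by a positive constant a.e.\ on $(0,1)$. The conjugate Poisson
formula gives, as $\sigma\downarrow0$,
\[
 |\im\phi(\sigma+i)|
 =\frac1\pi\int_0^1\frac{\lambda\,j(\lambda)}{\sigma^2+\lambda^2}\,d\lambda
 +O(1)\to\infty .
\]
This contradicts $\phi\in H_\infty$.
\end{proof}

\subsection{Scalar channels: When causality makes amplification useful}

The example above is an instance of a general rule, which does not require
\eqref{pointwise}.

\begin{theorem}\label{T3}
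Let $m=n=1$, $\Pi=0$ and $\eta>0$, with any $\Sigma_w\ge0$. Then
$\gamma_a=\gamma_p$ if and only if $\gamma_p=V_*$.
\end{theorem}

\begin{proof}
Sufficiency follows from $V_*\le\gamma_a\le\gamma_p$. For necessity, suppose
that $\gamma_a=\gamma_p=\gamma>V_*$. We identify the frequency axis with the
circle $|\chi|=1$. By Lemma~\ref{amp}, it is enough to find a function in
$H_\infty$ along which the essential supremum of $\ell$ is less than $\gamma$.

A passive filter with small constant $F>0$ has cost less than $N+1$. So
$\kappa=N+1-\gamma>0$. Let $f\in H_\infty$ be a weak-$*$ limit point of the
functions $F$ of a minimizing sequence of passive filters. By convexity,
\begin{equation}\label{feas}
 W|f|^2\le1,\qquad \ell(\omega,f)=\ell_0(\omega,f)\le\gamma\qquad\text{a.e.}
\end{equation}

\emph{Step 1: $\ell_0(\omega,f)=\gamma$ a.e.} This is a flatness argument in
the spirit of~\cite{HH}. Otherwise $\ell(\omega,f)\le\gamma-\delta$ on a set
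$E$ of positive measure, for some $\delta>0$. Since $V_*<\gamma$, convexity
and a partition of unity give a continuous function $c$ with
$\max_\omega\ell(\omega,c(\omega))<\gamma$.

Every continuous function is a uniform limit, off $E$, of functions in
$H_\infty$. It suffices to check this for $\chi^{-1}$. Take an outer function
$O$ whose modulus is $\epsilon$ off $E$ and constant on $E$, with $O=1$ at
$\chi=0$. Then $(1-O)/\chi$ belongs to $H_\infty$ and is within $\epsilon$ of
$\chi^{-1}$ off $E$.

Hence there is $g\in H_\infty$ for which $\ell(\omega,g)$ is uniformly less
than $\gamma$ off $E$. For small $\epsilon>0$, convexity shows that
$\ell(\omega,(1-\epsilon)f+\epsilon g)$ is uniformly less than $\gamma$ both
on and off $E$. This is a contradiction.

\emph{Step 2: the points of unit gain form a continuous graph.} Let
$\mathcal K$ be the support of the image of arc length under
$\omega\mapsto(\omega,f(i\omega))$. It is compact, and it contains
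$(\omega,f(i\omega))$ for almost every $\omega$. Its points $(\omega,\xi)$
satisfy $\ell_0(\omega,\xi)=\gamma$ and $W|\xi|^2\le1$; in particular
$\xi\neq0$. Let $\mathcal K_1$ be the compact subset where $W|\xi|^2=1$. We
claim that at most one point of $\mathcal K_1$ lies over each $\omega$.

By \eqref{feas}, $\re f\ge\kappa/(2N)$, so $v=N-\kappa/f\in H_\infty$. By
Step~1, $|v|^2=N^2-\kappa A$ a.e. This rational function is positive on the
axis, because $\kappa<N+1-V_*\le N^2/A$. Write it as $|r|^2$ with
$r,r^{-1}\in RH_\infty$. Then $B=v/r$ is an inner function. The constraint
$W|f|^2\le1$ becomes
\[
 \re(rB)\le\beta,\qquad \beta=(N^2+|r|^2-\kappa^2W)/(2N),
\]
and unit gain corresponds to equality.

Suppose two points of $\mathcal K_1$ lie over $\omega_0$. Then $\beta<|r|$ at
$\omega_0$. Therefore, a.e.\ on an open arc around $\omega_0$, $B$ stays at a
positive distance from $\lambda=|r(i\omega_0)|/r(i\omega_0)$.

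This forces $B$ to be analytic across the arc, by a classical argument
(compare~\cite{Seidel}). The function $C=(\lambda+B)/(\lambda-B)$ has
nonnegative real part, so $C+1$ is outer. It is bounded a.e.\ on the arc, and
hence bounded near each compact subarc. The Herglotz measure of $C$ is
singular, because $\re C=0$ a.e. By local boundedness it has no mass on the
arc. So $C$ continues analytically across the arc, with imaginary values on
it, and $B=\lambda(C-1)/(C+1)$ continues as well.

Thus $f$ is continuous at $\omega_0$, and only one point of $\mathcal K$ lies
over $\omega_0$. This proves the claim. Being compact, $\mathcal K_1$ is the
graph of a continuous function on a closed, possibly empty, set of
frequencies.

\emph{Step 3: a common direction of descent.} Put $\zeta=N\xi-\kappa$. Take
either $(\omega,\xi)\in\mathcal K$ and $\theta=0$, or
$(\omega,\xi)\in\mathcal K_1$ and $\theta\in[0,1]$. Then
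$\ell_\theta(\omega,\xi)=\gamma$, which gives
\begin{equation}\label{grad}
 \big((A+\theta W)\xi^*-N\big)\xi=\zeta^*+\theta .
\end{equation}
This number is not zero. Otherwise $\xi$ would minimize
$\ell_\theta(\omega,\cdot)$, and we would have $V_*\ge\gamma$. Hence
$\zeta\ne0$ on $\mathcal K$, and $\zeta\notin[-1,0]$ on $\mathcal K_1$.

It follows that $1+1/\zeta\notin(-\infty,0]$ on $\mathcal K_1$. By Step~2,
$\alpha(\omega)=\frac12\arg(1+1/\zeta)$ is a continuous function on the
projection of $\mathcal K_1$. Extend it continuously to the circle, keeping
$\max|\alpha|<\pi/2$. Then
\[
 \re\big[(\zeta^*+\theta)\zeta e^{i\alpha}\big]>0
\]
for $\theta=0$ on $\mathcal K$ and for $\theta=1$ on $\mathcal K_1$, since the
arguments are $\alpha$ and $-\alpha$, respectively. Choose a polynomial
$\varphi(\chi)$ whose imaginary part is uniformly close to $\alpha$. By
compactness, the same inequalities hold with $e^\varphi$ in place of
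$e^{i\alpha}$.

Replace $\xi$ by $\xi(1-\epsilon\zeta e^\varphi)$. By \eqref{grad}, in the two
cases just considered $\ell_\theta$ changes by
\[
 -2\epsilon\re\big[(\zeta^*+\theta)\zeta e^\varphi\big]+O(\epsilon^2).
\]
For small $\epsilon>0$, $\ell_0$ therefore decreases uniformly on
$\mathcal K$. By continuity, $\ell_1$ decreases uniformly on a neighbourhood
of $\mathcal K_1$ in $\mathcal K$. On the rest of $\mathcal K$,
$\ell_1=\gamma+W|\xi|^2-1$ is already uniformly less than $\gamma$, and it
remains so. Thus the function $f\,(1-\epsilon(Nf-\kappa)e^\varphi)\in H_\infty$
makes the essential supremum of $\ell$ less than $\gamma$. This is the
required contradiction.
\end{proof}

\section{Conclusions}\label{S5}

For message modes of equal intensity and a uniform environment,
\eqref{criterion} decides whether a causal passive equalizer is optimal. Its
first condition says that amplification without the conjugate field $y^\#$
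does not help. Its second says that using $y^\#$ gives no further
improvement. For nonuniform environments the pointwise condition
of~\cite{UJ19} is no longer sufficient. For thermal messages and square
channels it still ensures $\gamma_p-\gamma_a\le\frac12$.

We have not treated unequal message intensities, the trace cost for $n>1$, or
squeezed messages in nonuniform environments. When $\gamma_a<\gamma_0$, we
have found the value of $\gamma_a$ only under the hypotheses of
Theorem~\ref{T1}(iii). The constant $\frac12$ is sharp for $\gamma_p-V_*$. For
$\gamma_p-\gamma_a$ we know only that the best constant lies between
$2\sqrt2-\frac52$ and $\frac12$.

\end{document}
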